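\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cost}{cost}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\rm F}}
\newcommand{\best}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\set}[1]{\mathsf{#1}}
\newcommand{\trhat}{\widehat{\tr}}
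\newcommand{\XT}{\textsc{XTrace}}
\newcommand{\XN}{\textsc{XNysTrace}}
\newcommand{\DT}{\textsc{DitherTrace}}
\newcommand{\HPP}{\textsc{Hutch}\texttt{++}}

\title{How many matvecs does a singular value cost?\\
Optimal convergence rates in trace estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \XT{} estimator spends two matrix--vector products (matvecs) on each singular value that it removes from a general square matrix, while \XN{} spends one on a positive-semidefinite matrix. This paper determines when the second matvec is needed. For singular values bounded by $\alpha^j$, the smallest worst-case error of any adaptive algorithm with $m$ matvecs is $\alpha^{m/2}$, up to powers of $m$, even if products with the transpose are allowed. Thus \XT{} converges at the optimal rate. For faster decay it does not. A new unbiased estimator, \DT, has an error governed by the geometric mean of the leading singular values, and it doubles the convergence rate of \XT{} on matrices with random right singular vectors. For a matrix with $r$ singular values above a noise level $\xi$, there is an exact trade-off between cost and accuracy. Using forward products, $r+\lceil r/k\rceil$ matvecs are necessary and sufficient for error $O(\xi^{1/k})$, and any higher power of $\xi$ than $\xi^{1/2}$ requires $2r$.
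\end{abstract}

\section{Introduction}

The most accurate trace estimators work in two steps. They evaluate the trace on a subspace that captures the dominant part of the matrix, and they treat the remainder by Monte Carlo. When the singular values decay quickly, the dimension of this subspace decides the accuracy.

Epperly, Tropp, and Webber \cite{ETW} asked how to get the best estimate out of a budget of $m$ matvecs. Their exchangeable estimators raise the dimension from about $m/3$ to about $m/2$ for a general square matrix, and to about $m$ for a positive-semidefinite (psd) matrix. On a general matrix, one matvec finds a direction in the range, and a second one evaluates the matrix on that direction. The second matvec looks wasteful, since its output is also a vector in the range. If it could be reused, the number of correct digits would double. This leads to the following problem.

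\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Optimal rate problem:} Given bounds on the singular values of a square matrix, how small an error in the trace can be guaranteed with $m$ matvecs? In particular, must a general matrix cost twice as much as a psd matrix?
\end{minipage}}
\end{center}

We solve this problem for exponential and stretched-exponential decay, where the factor of two turns out to be unavoidable. We also show that the factor can be reduced when the decay is faster, and we find the exact price of doing so when the spectrum has a gap.

\subsection{Variance-reduced trace estimators}

Let $A\in\R^{N\times N}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Write $\best{A}{r}$ for a best rank-$r$ approximation and $T_r=\fro{A-\best{A}{r}}$ for its error. For standard normal test vectors and even $m\ge 8$, \cite[Thm.~1.1]{ETW} gives
\begin{align}
\bigl(\E|\trhat_{\rm X}-\tr A|^2\bigr)^{1/2}
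&\le \sqrt m\min_{r\le m/2-4}\Bigl(\frac{2\sigma_{r+1}}{\sqrt{m/2-r-3}}+\frac{2\eu\,T_r}{m/2-r-3}\Bigr),\label{eq:xt}\\
\bigl(\E|\trhat_{\rm XN}-\tr A|^2\bigr)^{1/2}
&\le 42\,m\,\norm{A-\best{A}{m-6}}_*\qquad\text{if $A$ is psd},\label{eq:xn}
\end{align}
for \XT{} and \XN, respectively. The second line is the case $r=m-6$ of their bound. If $\sigma_j\le\alpha^j$, these errors are of order $\alpha^{m/2}$ and $\alpha^m$, up to powers of $m$. The corresponding figure for \HPP{} \cite{MMMW} is $\alpha^{m/3}$.

\subsection{A new trace estimator}

The Arnoldi method reuses every output as an input, but it can break down. For example, if $A$ is a projector and $q\in\range(A)$, then $Aq=q$ reveals nothing new. Our estimator adds a small random vector, or \emph{dither}, to each query. In place of $q$ it submits $q+dg$, where $g$ is standard normal. The output explores a fresh direction of the range, while $q^*A(q+dg)$ remains an unbiased estimate of $q^*Aq$.

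\begin{algorithm}[ht]
\caption{\DT}\label{alg:dt}
\begin{algorithmic}[1]
\Require Matrix $A\in\R^{N\times N}$, integers $1\le b\le\ell\le N$, and a dither rule
\State Draw independent standard normal vectors $g_1,\dots,g_{\ell+b},\omega\in\R^N$
\State $v_t\gets g_t$ and $d_t\gets1$ for $t=1,\dots,b$; \ $P_0\gets0$
\For{$t=1,\dots,\ell$}
\State $w\gets(I-P_{t-1})Av_t$ and $h_t\gets\norm{w}$
\State $q_t\gets w/h_t$, or $q_t\gets0$ if $h_t=0$; \ $P_t\gets P_{t-1}+q_tq_t^*$
\State $v_{t+b}\gets q_t+d_{t+b}\,g_{t+b}$ \Comment{$d_{t+b}$ is given by the rule}
\EndFor
\State $\trhat_0\gets\sum_{t=1}^{\ell}q_t^*(Av_{t+b})$ \Comment{$\ell+b$ matvecs in total}
\State $\trhat_{\rm D}\gets\trhat_0+\omega^*(I-P_\ell)(A\omega)$ \Comment{One more matvec}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:dt} gives the details. We use two rules for the size of the dither.
\begin{itemize}
\item \textbf{Tolerance rule.} Given $\eps>0$, take $b=1$ and $d_{t+1}=\min\{1,\eps d_t/h_t\}$, with $d_{t+1}=1$ if $h_t=0$.
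\item \textbf{Constant rule.} Given $\delta\in(0,1]$, take $d_t=\delta$ for all $t>b$.
\end{itemize}

\subsection{Theoretical guarantees}

An \emph{algorithm} with $m$ matvecs submits up to $m$ vectors $v$, receives the products $Av$, and returns a number $\trhat$. It may be randomized, adaptive, and biased, and it computes exactly. For a class $\set C$ of matrices, the \emph{optimal error} is
\[
\err_m(\set C)=\inf\bigl\{e:\ \text{some algorithm has }\Prob\{|\trhat-\tr A|\le e\}\ge\tfrac34\text{ for all }A\in\set C\bigr\}.
\]
For a sequence $s_1\ge s_2\ge\cdots>0$, let $\set C_N(s)$ consist of the $N\times N$ matrices with $\sigma_j\le s_j$ for all $j$. Let $\set C_N^+(s)$ consist of its psd members.

The first theorem shows that a general matrix can hide its trace at the geometric mean of a large and a small singular value.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $m,p\ge1$ be integers, and let $N\ge n=m+p$. There is an absolute constant $c>0$ such that
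\begin{align}
\err_m(\set C_N(s))&\ge c\,(p/n)^{3/2}\,n^{-1/p}\min_{i+j=m+3p-1}\sqrt{s_is_j},\label{eq:pair}\\
\err_m(\set C^+_N(s))&\ge c\,(p/n)^{1/2}\,s_{m+p}.\label{eq:psd}
\end{align}
Both bounds remain true if each query may use either $A$ or $A^*$.
\end{theorem}

The second theorem describes what the new estimator achieves.

\begin{theorem}[Error bounds for \DT]\label{thm:upper}
Let $A\in\R^{N\times N}$ and $\eta\in(0,1)$. Under either rule, $\E\,\trhat_{\rm D}=\tr A$. Each of the following bounds holds with probability at least $1-\eta$.
\begin{enumerate}
\item[(a)] Use the tolerance rule with $\eps\ge5\eta^{-1}\sqrt\ell\,(T_0T_1\cdots T_{\ell-1})^{1/\ell}$. Then, with $\ell+2$ matvecs,
\[
|\trhat_{\rm D}-\tr A|\le40\,(\ell/\eta)^{3/2}\,\eps .
\]
\item[(b)] Suppose that $A=A_0O$, where $A_0$ is fixed and $O$ is a Haar orthogonal matrix. Use the tolerance rule with any $\eps>0$, and fix $r\le\ell-2$. Then, with $\ell+2$ matvecs,
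\[
|\trhat_{\rm D}-\tr A|\le16\,(\ell/\eta)^{3/2}\,\eps+6\eta^{-1}\sqrt{\ell/(\ell-r-1)}\;T_r .
\]
\item[(c)] Fix integers $r\le N$ and $k\ge1$. Use the constant rule with $\ell=r$ and $b=\lceil r/k\rceil$, and put $\Lambda=60\,r^{5/2}\eta^{-3/2}$. Then
\begin{align*}
|\trhat_{\rm D}-\tr A|&\le\sqrt{10/\eta}\,\bigl(\delta\fro{A}+\Lambda^k\delta^{1-k}\,T_r\bigr),\\
|\trhat_{0}-\tr A|&\le\sqrt{5/\eta}\;\delta\fro{A}+\Lambda^k\delta^{1-k}\,\norm{A-\best{A}{r}}_* .
\end{align*}
\end{enumerate}
\end{theorem}

Together, these theorems locate the point at which \XT{} stops being optimal.

\begin{corollary}[Optimal rates]\label{cor:rates}
Let $s_j=\exp(-aj^\gamma)$ with $a,\gamma>0$. The following hold as $m\to\infty$, uniformly over $N\ge m+1$.
\begin{enumerate}
\item[(a)] If $\gamma\le1$, then $\log\err_m(\set C_N(s))\sim-a(m/2)^\gamma$, and \XT{} attains this rate.
\item[(b)] For every $\gamma$, $\log\err_m(\set C^+_N(s))\sim-am^\gamma$, and \XN{} attains this rate.
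\item[(c)] If $\gamma>1$, then \DT{} gives $\log\err_m(\set C_N(s))\le-(1-o(1))\,am^\gamma/(\gamma+1)$. In contrast, \XT{} has error at least $s_{m/2}/(3m)$, with probability at least $1/2$, on some member of the class. Since $2^\gamma>\gamma+1$, it does not attain the optimal rate.
\end{enumerate}
\end{corollary}

For exponential decay, $s_j=\alpha^j$, the bounds \eqref{eq:pair} and \eqref{eq:xt} read
\[
c(\alpha)\,m^{-5/2}\,\alpha^{m/2}\le\err_m(\set C_N(s))\le C(\alpha)\sqrt m\,\alpha^{m/2}.
\]
So no algorithm can save more than $O(\log m)$ matvecs over \XT{} on this class.

The last theorem concerns a spectrum with a gap. Let $\set G_N(r,\xi)$ consist of the $N\times N$ matrices with $\sigma_1\le1$ and $\sigma_{r+1}\le\xi$. For $\theta\in(0,1]$, let $\cost(r,\theta)$ be the least $m$ such that, for every $N\ge r$,
\[
\sup_{0<\xi\le1}\ \xi^{-\theta}\,\err_m(\set G_N(r,\xi))<\infty .
\]
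If the matrix has rank $r$ up to $D$ digits, this is the number of matvecs needed to obtain $\theta D$ digits of the trace, as $D\to\infty$.

\begin{theorem}[Cost versus accuracy]\label{thm:trade}
For all integers $r,k\ge1$,
\[
\cost(r,1/k)=r+\lceil r/k\rceil,\qquad\text{and}\qquad
\cost(r,\theta)=2r\quad\text{for all }\theta>\tfrac12 .
\]
For every $\theta\in(0,1]$, we have $r+\lceil\theta r\rceil\le\cost(r,\theta)\le r+\bigl\lceil r/\lfloor1/\theta\rfloor\bigr\rceil$.
\end{theorem}

By comparison, \eqref{eq:xn} shows that a psd matrix allows $\theta=1$ with $r+O(1)$ matvecs.

\subsection{Consequences and limitations}

The results have three main consequences.
\begin{enumerate}
\item \textbf{Optimality.} No error bound for general matrices of the form $C(N,m)\,\sigma_{r+1}$ is possible unless $m\ge2r$, even with access to the transpose. The bound \eqref{eq:xt} has this form with $m=2r+8$.
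\item \textbf{Fewer matvecs.} With $3r/2$ matvecs one can keep half of the digits, and with $4r/3$ one can keep a third. The trace of any matrix of rank $r$ can be found to any prescribed accuracy with $r+1$ forward matvecs, given a bound on its norm.
\item \textbf{A faster average case.} If the right singular vectors are random and $\sigma_j\le\alpha^j$, then \DT{} with small $\eps$ has error $\alpha^m$, up to powers of $m$. This is the rate that \XN{} attains for psd matrices.
\end{enumerate}

Some cases remain open. We do not determine $\cost(r,\theta)$ exactly for every $\theta<1/2$. For $\gamma>1$, our bounds place the constant in the optimal rate between $1/(\gamma+1)$ and $1/2$. The polynomial prefactors in Theorem~\ref{thm:upper} have not been optimized, and we report no experiments or rounding-error analysis.

\subsection{A brief history of the problem}

Monte Carlo trace estimation goes back to Girard \cite{Gir} and Hutchinson \cite{Hut}. Saibaba, Alexanderian, and Ipsen \cite{SAI} used the trace of a randomized compression, which is the case $b=\ell$ of $\trhat_0$ without dither. \HPP{} \cite{MMMW} combines the two ideas. Hallman \cite{Hal} refined \XT{} by deflating a larger Krylov space and raised the question of which estimators are optimal. Chen and Hallman \cite{CH} reuse Krylov spaces for functions of symmetric matrices.

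The lower bounds in \cite{MMMW,JPWZ,WZZ} give the dependence on the error relative to a Schatten norm, up to constant or logarithmic factors. They cannot detect a factor of two in $m$, which is what separates the exponential rates. The proof of \eqref{eq:psd} uses the shifted Wigner matrix of \cite{JPWZ}, and we include it only for comparison. Conditioning a Gaussian matrix on adaptive queries is a standard device \cite{SER,WZZ}. The new ingredient in \eqref{eq:pair} is a diagonal scaling that is nearly a similarity transformation. It spreads the singular values while keeping the trace uncertain.

Reductions from adaptive algorithms to Krylov methods appear in \cite{Chewi,DEM}. Our Lemma~\ref{lem:expose} is an elementary relative of them. The exact count in Theorem~\ref{thm:trade} then comes from a determinant identity. Other limits on algorithms that lack the transpose are developed in \cite{HHT}.

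The recurrence in Algorithm~\ref{alg:dt} is a banded Arnoldi process in the style of Ruhe \cite{Ruhe}. Meyer, Musco, and Musco \cite{MMM} perturb the matrix at random to help single-vector Krylov methods with repeated eigenvalues. Our analysis also borrows the comparison between products of Arnoldi coefficients and products of singular values \cite{Mor}, a small-ball argument from smoothed analysis \cite{SST}, and the range-finder identity of \cite{HMT}.

\subsection{Outline}

Section~\ref{sec:impl} discusses implementation and stopping. Section~\ref{sec:proofs} contains the proofs.

\subsection{Notation}

The symbol ${}^*$ is the transpose. The spectral, Frobenius, and nuclear norms are $\norm{\cdot}$, $\fro{\cdot}$, and $\norm{\cdot}_*$. The orthogonal projector onto a subspace $\set V$ is $P_{\set V}$. The product of the singular values of a map $B$ restricted to $\set V$ is $\vol(B|_{\set V})$. A Gaussian matrix has independent standard normal entries.

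\section{Implementation and adaptive stopping}\label{sec:impl}

Algorithm~\ref{alg:dt} stores the vectors $q_t$ and applies $P_t$ by Gram--Schmidt. Each product $Av_t$ is computed once. The processing cost is $O(\ell^2N)$ operations, as for \XT, and the transpose is never used. Under the constant rule, the queries can be submitted in $\lceil\ell/b\rceil+1$ batches. If $\delta=\Lambda(T_r/\fro{A})^{1/k}$ lies in $(0,1]$, then this choice balances the first bound in Theorem~\ref{thm:upper}(c) and gives
\[
|\trhat_{\rm D}-\tr A|\le2\sqrt{10/\eta}\;\Lambda\,\fro{A}^{1-1/k}\,T_r^{1/k}.
\]

The tolerance rule carries its own stopping test. By \eqref{eq:cert} below, the event $h_t\le\eps d_t$ certifies that $\fro{(I-P_{t-1})A}\le8\ell\eps/\eta$, except with probability $\eta/4$. One may then stop and form the estimate from $q_1,\dots,q_{t-1}$. The user therefore needs no knowledge of the singular values. The proof of Theorem~\ref{thm:upper}(a) shows that the test is met within $\ell$ steps, with high probability, when $\eps$ satisfies the stated condition.

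\section{Theoretical analysis}\label{sec:proofs}

We first analyze the estimator. We then prove the lower bounds and assemble the remaining results.

\subsection{An error decomposition}

Let $\mathcal F_t$ be the $\sigma$-algebra generated by $g_1,\dots,g_t$. Then $q_t$, $h_t$, and $P_t$ are $\mathcal F_t$-measurable, and $d_t\in(0,1]$ is $\mathcal F_{t-1}$-measurable. The nonzero $q_t$ are orthonormal, and $P_t$ projects onto $\spn\{Av_1,\dots,Av_t\}$. Define
\[
\rho_t=\fro{(I-P_t)A},\qquad
M=\sum_{t=1}^{\ell}d_{t+b}\,q_t^*Ag_{t+b},\qquad
\Delta=\omega^*(I-P_\ell)A\omega-\tr\bigl((I-P_\ell)A\bigr).
\]
Since $\sum_tq_t^*Aq_t=\tr(P_\ell A)$,
\begin{equation}\label{eq:decomp}
\trhat_0-\tr A=M-\tr\bigl((I-P_\ell)A\bigr),\qquad \trhat_{\rm D}-\tr A=M+\Delta .
\end{equation}
The terms of $M$ are martingale differences with conditional variances $d_{t+b}^2\norm{A^*q_t}^2$. Conditionally on all the $g_t$, the variable $\Delta$ has mean zero and variance at most $2\rho_\ell^2$. Hence $\trhat_{\rm D}$ is unbiased.

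Put $V=[v_1\ \cdots\ v_\ell]$ and $G=[g_1\ \cdots\ g_\ell]$. We have $V=\widetilde Q+G\diag(d_t)$ with $\norm{\widetilde Q}\le1$. Therefore, for any fixed matrix $Y$,
\begin{equation}\label{eq:YV}
\norm{YV}\le\norm{Y}+\fro{YG},\qquad
\fro{YV}\le\fro{Y}+\fro{YG},\qquad
\E\fro{YG}^2=\ell\fro{Y}^2 .
\end{equation}

\subsection{The tolerance rule}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
We start with a small-ball bound. Let $\fro{R}=1$, let $\mu$ be a fixed vector, and let $g$ be standard normal. For $u\ge0$,
\[
\E\exp(-u\norm{\mu+Rg}^2)\le\prod_j(1+2u\sigma_j(R)^2)^{-1/2}\le(1+2u)^{-1/2}.
\]
For $0<x<1$, Markov's inequality with $1+2u=x^{-2}$ gives $\Prob\{\norm{\mu+Rg}\le x\}\le2x$.

Apply this conditionally on $\mathcal F_{t-1}$, with $R$ proportional to $(I-P_{t-1})A$ and $x=\eta/(8\ell)$. A union bound shows that, except with probability $\eta/4$,
\begin{equation}\label{eq:cert}
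\rho_{t-1}\le\frac{h_t}{x\,d_t}\qquad\text{for }t=1,\dots,\ell .
\end{equation}
(The inequality is trivial when $\rho_{t-1}=0$.)

Next, we bound $M$. Because $q_t=(I-P_{t-1})q_t$, we have $\norm{A^*q_t}\le\rho_{t-1}$. On the event \eqref{eq:cert}, the tolerance rule therefore gives $d_{t+1}\norm{A^*q_t}\le\eps/x$ for all $t$. Multiply the $t$th term of $M$ by the indicator of this inequality, which is $\mathcal F_t$-measurable. The result is a martingale with variance at most $\ell\eps^2/x^2$, and it equals $M$ on the event \eqref{eq:cert}. By Chebyshev's inequality, outside two further events of probability $\eta/4$ each,
\begin{equation}\label{eq:MD}
|M|\le16(\ell/\eta)^{3/2}\eps,\qquad|\Delta|\le\sqrt{8/\eta}\;\rho_\ell .
\end{equation}

It remains to bound $\rho_\ell$. The numbers $h_t$ are the Gram--Schmidt lengths of the columns of $AV$, so $\prod_th_t=\prod_{j=0}^{\ell-1}\sigma_{j+1}(AV)$. By \eqref{eq:YV},
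\[
\sigma_{j+1}(AV)\le\fro{(A-\best{A}{j})V}\le T_j(1+X_j),\qquad\text{where }X_j\ge0\text{ and }\E X_j\le\sqrt\ell .
\]
Apply the arithmetic--geometric mean inequality to the factors $1+X_j$, and apply Markov's inequality to the average of the $X_j$. Except with probability $\eta/4$,
\[
(h_1\cdots h_\ell)^{1/\ell}\le(1+4\sqrt\ell/\eta)\,(T_0\cdots T_{\ell-1})^{1/\ell}\le\eps .
\]
If $h_t>\eps d_t$ for every $t\le\ell$, then the rule gives $1>d_{\ell+1}=\eps^\ell/(h_1\cdots h_\ell)$, a contradiction. So $h_t\le\eps d_t$ for some $t$, and \eqref{eq:cert} yields $\rho_\ell\le\rho_{t-1}\le8\ell\eps/\eta$. Insert this into \eqref{eq:MD} and \eqref{eq:decomp}, and note that $16+8\sqrt8<40$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
The proof of \eqref{eq:MD} applies conditionally on $O$, so \eqref{eq:MD} fails with probability at most $3\eta/4$.

The vectors $v_1,\dots,v_\ell$ are almost surely linearly independent. Orthonormalize them to obtain $u_1,\dots,u_\ell$. Each $u_t$ is a function of $G$ and $Ou_1,\dots,Ou_{t-1}$. Given these, $Ou_t$ is a uniformly random unit vector orthogonal to $Ou_1,\dots,Ou_{t-1}$. Hence $\range(OV)$ is a uniformly random subspace, and $\range(AV)$ has the same law as $\range(A_0\Omega)$ for an $N\times\ell$ Gaussian matrix $\Omega$.

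Since $\rho_\ell=\fro{(I-P_\ell)A_0}$, the randomized SVD bound (\cite[Thm.~10.5]{HMT}, in the form stated in \cite[\S5.4]{ETW}) gives
\[
\E\rho_\ell^2\le\frac{\ell-1}{\ell-r-1}\,T_r^2 .
\]
Markov's inequality at level $\eta/4$ finishes the proof.
\end{proof}

\subsection{The constant rule}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
Let $Z\in\R^{N\times r}$ contain the leading right singular vectors of $A$. Put $A'=A-\best{A}{r}$ and $F=Z^*V\in\R^{r\times r}$. When $F$ is invertible, the relation $(I-P_r)AV=0$ gives
\begin{equation}\label{eq:range}
(I-P_r)A=(I-P_r)A'\,(I-VF^{-1}Z^*).
\end{equation}
The main task is to bound $\norm{F^{-1}}$.

Split the columns of $F$ into consecutive blocks of $b$, with the last block possibly shorter. There are at most $k$ blocks. Let $\lambda_t$ be the distance from column $t$ to the span of the earlier blocks and the other columns of its own block. This span has dimension less than $r$, and it does not depend on $g_t$, because $q_{s-b}$ is determined by the blocks before that of $s$. Column $t$ equals $d_tZ^*g_t$ plus a vector that does not depend on $g_t$. Projecting onto a unit normal of the span shows that $\Prob\{\lambda_t\le xd_t\}\le x$.

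Take $x=\eta/(5r)$, and use \eqref{eq:YV} with Markov's inequality. Except with probability $3\eta/5$,
\[
\lambda_t> xd_t\ \text{ for all }t,\qquad
\norm{F}\le L:=4r/\sqrt\eta,\qquad
\fro{A'V}\le4T_r\sqrt{r/\eta}.
\]
On this event $F$ is invertible. Let $R$ be the triangular factor in its QR factorization, with diagonal blocks $R_{ii}$. The norm of a row of $R_{ii}^{-1}$ is the reciprocal of the corresponding $\lambda_t$. Thus, with $\beta=5r^{3/2}/\eta$, we have $\norm{R_{11}^{-1}}\le\beta$ and $\norm{R_{ii}^{-1}}\le\beta/\delta$ for $i\ge2$.

Let $a_i$ be the norm of the inverse of the leading principal submatrix of $R$ formed by $i$ blocks. Block inversion gives
\[
a_i\le a_{i-1}+(a_{i-1}L+1)\,\beta/\delta .
\]
Since $3L\beta=\Lambda$, induction gives $a_i\le\beta(\Lambda/\delta)^{i-1}$. Consequently,
\[
\sqrt r\,\fro{A'V}\,\norm{F^{-1}}\le\tfrac13\Lambda^k\delta^{1-k}\,T_r .
\]
Substituting into \eqref{eq:range}, we obtain
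\[
\rho_r\le\Lambda^k\delta^{1-k}\,T_r,\qquad
\bigl|\tr\bigl((I-P_r)A\bigr)\bigr|\le\norm{A'}_*+\sqrt r\,\fro{A'V}\norm{F^{-1}}\le\Lambda^k\delta^{1-k}\norm{A'}_* .
\]
Finally, $\E M^2=\delta^2\,\E\sum_t\norm{A^*q_t}^2\le\delta^2\fro{A}^2$. Except with probability $2\eta/5$, Chebyshev's inequality gives $|M|\le\sqrt{5/\eta}\,\delta\fro{A}$ and $|\Delta|\le\sqrt{10/\eta}\,\rho_r$. Both claims now follow from \eqref{eq:decomp}.
\end{proof}

\subsection{Gaussian tools}

The lower bounds rest on two standard observations.

\begin{lemma}[Adaptive observations]\label{lem:post}
Let $z$ be a standard normal vector in a Euclidean space. Suppose that we observe $P_{\set L_1}z,\dots,P_{\set L_m}z$, where each subspace $\set L_t$ is determined by the earlier observations. Put $\set L=\sum_t\set L_t$. Given the observations, $\langle y,z\rangle$ is normal with variance $\norm{(I-P_{\set L})y}^2$ for each fixed $y$.
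\end{lemma}

\begin{proof}
By induction on $t$, the component of $z$ orthogonal to $\set L_1+\dots+\set L_t$ is conditionally standard normal on that orthogonal complement. The inductive step is the independence of orthogonal components of a standard normal vector.
\end{proof}

\begin{lemma}[From variance to error]\label{lem:yao}
Let $A$ be a random matrix with $\Prob\{A\in\set C\}\ge0.9$. Suppose that for every deterministic algorithm with $m$ matvecs, the law of $\tr A$ given the answers (and possibly additional information) is normal, and its standard deviation is at least $\sigma$ with probability at least $0.9$. Then $\err_m(\set C)\ge\sigma/2$.
\end{lemma}

\begin{proof}
Conditioning on its random choices, any algorithm comes within $\sigma/2$ of $\tr A$ with probability at most $0.1+\Prob\{|N(0,1)|\le\frac12\}<0.49$. An algorithm that succeeded with probability $3/4$ throughout $\set C$ would do so with probability at least $0.675$.
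\end{proof}

We also use two facts about Gaussian matrices. First, an $n\times n$ Gaussian matrix has norm at most $2\sqrt n+3\le5\sqrt n$ with probability at least $1-\eu^{-9/2}>0.98$ \cite[Thm.~II.13]{DS}. Second, a $k\times(k-p+1)$ Gaussian matrix $G$, with $1\le p\le k$, satisfies
\begin{equation}\label{eq:smin}
\Prob\{\sigma_{\min}(G)\le x\}\le(\eu\sqrt k\,x/p)^p .
\end{equation}
This is \cite[Prop.~A.3]{HMT}, due to Chen and Dongarra. When $G$ has a single column, it follows by bounding the density on a ball.

\subsection{Proof of Theorem~\ref{thm:lower}}

The following lemma says that scaling the rows and columns of a Gaussian matrix grades its singular values in the expected way.

\begin{lemma}[Graded Gaussian matrices]\label{lem:graded}
Let $G$ be an $n\times n$ Gaussian matrix, let $D=\diag(a_1,\dots,a_n)$ with $a_1\ge\dots\ge a_n>0$, and let $1\le p\le n$. Put $K=Cn^{3/2+1/p}/p$ for a suitable absolute constant $C$. With probability at least $0.9$,
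\[
\norm{DGD}\le Ka_1^2\qquad\text{and}\qquad\sigma_{k+p}(DGD)\le Ka_{k+1}^2\quad\text{for }0\le k\le n-p .
\]
\end{lemma}

\begin{proof}
Put $\tau=p\,(20n)^{-1/p}/(\eu\sqrt n)$. By \eqref{eq:smin}, interlacing, and a union bound, with probability at least $0.95$ every leading principal submatrix of $G$ has at most $p-1$ singular values below $\tau$. Assume this and $\norm{G}\le5\sqrt n$. The norm bound and the case $k=0$ follow at once.

For $k\ge1$, partition $G$ so that $G_{11}$ is $k\times k$. Form $H$ from $G_{11}$ by raising the singular values below $\tau$ to $\tau$. Then
\[
G=\begin{bmatrix}G_{11}-H&0\\0&0\end{bmatrix}
+\begin{bmatrix}H\\G_{21}\end{bmatrix}H^{-1}\begin{bmatrix}H&G_{12}\end{bmatrix}
+\begin{bmatrix}0&0\\0&G_{22}-G_{21}H^{-1}G_{12}\end{bmatrix}.
\]
The first two terms have total rank at most $k+p-1$. Multiplying by $D$ on both sides, we find
\[
\sigma_{k+p}(DGD)\le a_{k+1}^2\,(5\sqrt n+25n/\tau)\le Ka_{k+1}^2 .\qedhere
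\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Padding with zeros reduces the claim to $N=n$. Put $a_i^2=s_{i+p-1}/K$, and define
\[
A=DGD',\qquad D=\diag(a_1,\dots,a_n),\qquad D'=\diag(a_n,\dots,a_1).
\]
Reversing the columns of $A$ produces a matrix with the law of $DGD$. By Lemma~\ref{lem:graded}, $A\in\set C_n(s)$ with probability at least $0.9$. The reversal matters only for the trace:
\[
\tr A=\langle DD',G\rangle,\qquad DD'=\diag(a_ia_{n+1-i}).
\]

A product with $A$ or $A^*$ reveals one product with $G$ or $G^*$. After $m$ queries, the algorithm has seen $GP_{\set R}$ and $P_{\set L}G$ for subspaces with $\dim\set R+\dim\set L\le m$. By Lemma~\ref{lem:post}, the trace is conditionally normal with variance
\[
\fro{(I-P_{\set L})DD'(I-P_{\set R})}^2 .
\]
The matrix inside the norm differs from $DD'$ by a matrix of rank at most $m$. By the Eckart--Young theorem, the variance is at least
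\[
p\,\min_i\,(a_ia_{n+1-i})^2\ge\frac p{K^2}\min_{i+j=m+3p-1}s_is_j .
\]
Lemma~\ref{lem:yao} gives \eqref{eq:pair}.

For \eqref{eq:psd}, take $A=s_n\bigl(\frac12I+(G+G^*)/(20\sqrt n)\bigr)$. This matrix belongs to $\set C^+_n(s)$ when $\norm{G}\le5\sqrt n$. Reveal both $Gv$ and $G^*v$ for each query $v$. Then $\set L=\set R$ has dimension at most $m$, and the conditional variance of the trace is at least $s_n^2\,p/(100n)$. Apply Lemma~\ref{lem:yao} again.
\end{proof}

\subsection{A lower bound for spectra with a gap}

Theorem~\ref{thm:lower} says nothing about errors larger than $\sqrt\xi$ on $\set G_N(r,\xi)$ once $m$ exceeds $r$. The next result covers this range.

\begin{proposition}[Gap lower bound]\label{prop:gap}
Let $m\ge r\ge1$ and $N=r+m(m+1)$. There is a constant $c(m,r)>0$ such that
\[
\err_m(\set G_N(r,\xi))\ge c(m,r)\,\xi^{(m-r)/r}\qquad\text{for all }\xi\in(0,1].
\]
\end{proposition}

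The hard matrix is nearly an oblique projector, with its range hidden by a random rotation. The trace remains uncertain unless the queries nearly span that range, and a comparison of two volumes shows that they cannot. We begin by describing the queries that are available under a hidden rotation.

\begin{lemma}[Form of the queries]\label{lem:expose}
Let $B$ be a random $N\times N$ matrix with $N>2m$, and let $U$ be an independent Haar orthogonal matrix. Run a deterministic algorithm on $UBU^*$, and write its queries as $Ux_1,\dots,Ux_m$. One can realize $(B,U)$ together with independent standard normal vectors $g_1,\dots,g_m$, independent of $B$, so that
\begin{equation}\label{eq:span}
x_t\in\spn\{g_1,\dots,g_t,\,Bx_1,\dots,Bx_{t-1}\}\qquad\text{for each }t .
\end{equation}
\end{lemma}

\begin{proof}
Condition on $B$ and generate $U$ gradually. Before query $t$, it has been specified on $\set K=\spn\{x_s,Bx_s:s<t\}$. Its remaining part is a uniformly random isometry from $\set K^\perp$ to $(U\set K)^\perp$.

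If the query has a component orthogonal to $U\set K$, the preimage of that component has a uniformly random direction in $\set K^\perp$. Take this direction to be that of $(I-P_{\set K})g_t$, with $g_t$ fresh. Then $x_t\in\set K+\spn\{g_t\}$. Next, extend $U$ to $Bx_t$ by sampling from its conditional law with separate randomness. After the last query, complete $U$ in the same way. Every step uses the correct conditional law, so $U$ is Haar given $B$. Induction on $t$ gives \eqref{eq:span}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
\emph{The hard matrix.} Write $\R^N=\set X\oplus\set J$, where $\set X=\R^r$ and $\set J=(\R^m)^{m+1}$. Let $S$ be the block shift on $\set J$, that is, $S(y_0,\dots,y_m)=(0,y_0,\dots,y_{m-1})$. For a number $\tau>0$ to be chosen, set
\[
B=\begin{bmatrix}I+\tau E&W\\0&\xi S\end{bmatrix},\qquad A=UBU^*,
\]
where $E$ and $W$ are Gaussian, $U$ is Haar, and all three are independent. Then $\sigma_{r+1}(A)\le\xi$ and $\tr A=r+\tau\tr E$.

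Fix a deterministic algorithm. We may assume that it makes exactly $m$ linearly independent queries $Ux_t$. Put $\set V=\spn\{x_1,\dots,x_m\}$. Call $\set V$ \emph{aligned} if it contains the graph $\{(u,Lu):u\in\set X\}$ of a linear map $L:\set X\to\set J$ with $\norm{L}\le\tau$.

\medskip
\emph{Step 1: A typical event.} Use the realization in Lemma~\ref{lem:expose}, and let $y_i$ be the $\set J$-component of $g_i$. Almost surely, the first blocks of $y_1,\dots,y_m$ form a basis of $\R^m$. This has two consequences.

First, $\spn\{g_1,\dots,g_m\}$ is a complement of $\set X\oplus\range(S)$. Let $\Pi$ be the projector onto the latter along the former. Then $\Pi g_i=0$ and $\Pi B=B$.

Second, the vectors $S^jy_i$, for $0\le j\le m$ and $1\le i\le m$, form a basis of $\set J$. Hence $S$ is injective on $\set J'=\spn\{S^jy_i:j\le m-1,\ i\le m\}$. By \eqref{eq:span} and induction, the $\set J$-component of $x_t$ lies in $\spn\{S^jy_i:j\le t-1,\ i\le m\}$. Therefore $\set V\subseteq\set X\oplus\set J'$.

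The objects $\Pi$ and $\set J'$ depend only on the $g_i$. So we can choose $K=K(m,r)\ge2$, independent of $\xi$, $\tau$, and the algorithm, such that with probability at least $0.9$,
\begin{equation}\label{eq:typical}
\norm{E},\ \norm{W},\ \norm{\Pi}\le K\qquad\text{and}\qquad\norm{Sy}\ge\norm{y}/K\quad\text{for all }y\in\set J'.
\end{equation}
Now fix
\[
\tau=\tfrac12\,(9K^4)^{-m/r}\,\xi^{(m-r)/r}\le\frac1{8K}.
\]

\medskip
\emph{Step 2: On the event \eqref{eq:typical}, $\set V$ is not aligned.} Let $X=[x_1\ \cdots\ x_m]$. By \eqref{eq:span}, $X=\Gamma+BXH$, where the columns of $\Gamma$ lie in $\spn\{g_i\}$ and $H$ is strictly upper triangular. Applying $\Pi$ gives $\Pi X=BXH$, and so
\[
\Pi(B-I)X=BX(I-H).
\]
Since $\det(I-H)=1$, the two maps $\Pi(B-I)$ and $B$ have the same volume on $\set V$. Therefore
\begin{equation}\label{eq:vol}
\vol(B|_{\set V})\le K^m\vol\bigl((B-I)|_{\set V}\bigr).
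\end{equation}

Suppose that $\set V$ is aligned. For $x=(u,Lu)$ in the graph,
\[
\norm{(B-I)x}=\norm{(\tau Eu+WLu,\ (\xi S-I)Lu)}\le(2K+2)\tau\norm{u}\le3K\tau\norm{x}.
\]
Also $\norm{B-I}\le\tau K+K+2\le3K$. The graph has dimension $r$, so the minimax characterization of singular values gives
\[
\vol\bigl((B-I)|_{\set V}\bigr)\le(3K)^m\tau^r .
\]

In the other direction, $\norm{Bx}\ge(1-3K\tau)\norm{x}\ge\norm{x}/2$ on the graph. For an arbitrary $x=(u,y)\in\set V$, the two block rows of $B$ and \eqref{eq:typical} give
\[
\norm{y}\le K\norm{Bx}/\xi\qquad\text{and}\qquad\norm{u}\le2(\norm{Bx}+K\norm{y}).
\]
Hence $\norm{Bx}\ge\xi\norm{x}/(3K^2)$. So $B|_{\set V}$ has $r$ singular values of size at least $1/2$, and the other $m-r$ are at least $\xi/(3K^2)$. This gives
\[
\vol(B|_{\set V})\ge(3K^2)^{-m}\,\xi^{m-r}.
\]
Combining the two estimates with \eqref{eq:vol} yields $\xi^{m-r}\le(9K^4)^m\tau^r$, which contradicts the choice of $\tau$.

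Whether $\set V$ is aligned depends only on $(B,U)$. We conclude that, under the original law of $(B,U)$, it fails to be aligned with probability at least $0.9$.

\medskip
\emph{Step 3: The conditional variance.} Condition on $U$, which is independent of $(E,W)$, and put $D=\diag(\tau I_r,I)$. The answer to query $t$ is then equivalent to $[E\ \ W]\,Dx_t$. By Lemma~\ref{lem:post}, $\tr A$ is conditionally normal with standard deviation
\[
\tau\,\fro{(I-P_{D\set V})P_{\set X}} .
\]
Suppose that this is at most $\tau/2$. Write $P_{D\set V}(u,0)=(L_1u,L_2u)$ for $u\in\set X$. Then $\norm{L_1-I}\le\frac12$ and $\norm{L_2}\le\frac12$. Thus $D\set V$ contains the graph of $L_2L_1^{-1}$, whose norm is at most one. It follows that $\set V$ contains the graph of $\tau L_2L_1^{-1}$, so $\set V$ is aligned.

By Step 2, the standard deviation exceeds $\tau/2$ with probability at least $0.9$. On the event \eqref{eq:typical}, we also have $\norm{A}\le4K$, so $A/(4K)\in\set G_N(r,\xi)$. Lemma~\ref{lem:yao}, applied to $A/(4K)$, gives $\err_m(\set G_N(r,\xi))\ge\tau/(16K)$.
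\end{proof}

\subsection{The complete trade-off and the optimal rates}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Apply Theorem~\ref{thm:upper}(c) with $\eta=1/4$ and $\delta=\xi^{1/k}$. On $\set G_N(r,\xi)$, we have $\fro{A}\le\sqrt N$ and $\norm{A-\best{A}{r}}_*\le N\xi$. So $\trhat_0$ has error at most $C(N,r,k)\,\xi^{1/k}$, and it uses $r+\lceil r/k\rceil$ matvecs. Taking $k=\lfloor1/\theta\rfloor$ proves all of the upper bounds.

Conversely, suppose that $m$ matvecs give error $O(\xi^\theta)$ in every dimension. Proposition~\ref{prop:gap} excludes $m=r$, and hence every $m\le r$. For $m>r$, letting $\xi\to0$ in the proposition forces $(m-r)/r\ge\theta$. Therefore $\cost(r,\theta)\ge r+\lceil\theta r\rceil$.

Finally, let $m\le2r-1$. Apply \eqref{eq:pair} with $p=1$, taking $s_j=1$ for $j\le r$ and $s_j=\xi$ for $j>r$. If $i+j=m+2\le2r+1$, then one of the two indices is at most $r$. Hence the optimal error is at least $c(m)\sqrt\xi$, which excludes every $\theta>1/2$.
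\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
For these sequences, the Frobenius and nuclear norms of $A-\best{A}{r}$ exceed $s_{r+1}$ by at most a factor polynomial in $r$, uniformly in $N$. The upper bounds in (a) and (b) therefore follow from \eqref{eq:xt}, \eqref{eq:xn}, and Chebyshev's inequality.

For the lower bounds, take $p=1$ in Theorem~\ref{thm:lower}. If $\gamma\le1$ and $i+j=m+2$, concavity gives $(i^\gamma+j^\gamma)/2\le(m/2+1)^\gamma$. This proves (a), and (b) follows directly from \eqref{eq:psd}.

For $\gamma>1$, we have $T_j\le C(a,\gamma)\,s_{j+1}$, so
\[
(T_0\cdots T_{\ell-1})^{1/\ell}\le C(a,\gamma)\exp\bigl(-a\ell^\gamma/(\gamma+1)\bigr).
\]
Theorem~\ref{thm:upper}(a) with $\ell=m-2$ gives the first claim of (c).

For the second claim, put $k=m/2$, and let $A=s_kP$ for an orthogonal projector $P$ of rank $k$. Let $\Omega=[\omega_1\ \cdots\ \omega_k]$ be the Gaussian test matrix of \XT. Its $i$th basic estimator \cite[\S1.2.1]{ETW} equals $s_k(k-1+\lambda_i^2)$, where $\lambda_i$ is the distance from $P\omega_i$ to the span of the other columns of $P\Omega$. The error is therefore $s_k(Y-1)$, with $Y=k^{-1}\sum_i\lambda_i^2$.

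The variable $Y$ is homogeneous of degree two in $P\Omega$. So it is a $\chi^2$ variable with $k^2$ degrees of freedom times an independent positive factor. By Stirling's bound, the logarithm of this $\chi^2$ variable has density at most $k$. Hence $\Prob\{|Y-1|\le x\}\le3kx$ for $x\le1/2$. Taking $x=1/(6k)$ completes the proof.
\end{proof}

\end{document}
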